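\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\qedsymbol}{$\bullet$}

\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\trho}{\widetilde\varrho}
\newcommand{\df}{\operatorname{def}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\hd}{\operatorname{head}}

\title{Cheapest Disjoint Branchings with Prescribed Sizes:\\ a Log-Squared Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\'erczi and Frank characterized the digraphs that include $k$ disjoint branchings of prescribed sizes. We determine how much of their theorem survives when the arcs have non-negative costs. On $n$ nodes, the linear program given by their condition can have integrality gap $\Omega(\log^2 n)$. No polynomial algorithm approximates the minimum cost within $\log^{2-\varepsilon}n$ unless {\bf NP} has deterministic quasi-polynomial algorithms, and under the Exponential Time Hypothesis the bound rises to $\Omega((\log n/\log\log n)^2)$. These lower bounds hold for simple digraphs with costs $0$ and $1$ and with $k\le n$. In the other direction, we give a polynomial algorithm whose solution costs $O(\log n\log(kn))$ times the linear programming optimum. Thus, for $k\le n$, the worst integrality gap is $\Theta(\log^2n)$, and the exponent $2$ in the hardness results is best possible.
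\end{abstract}

\section{Introduction}

Edmonds' theorem on disjoint branchings \cite{Edmonds} has a weighted companion. The unions of $k$ disjoint branchings are the common independent sets of two matroids, so a cheapest union with a given number of arcs can be found by weighted matroid intersection. Such a union can be repartitioned into $k$ branchings whose sizes differ by at most one. Hence a cheapest packing of $k$ branchings of a common size can be computed in polynomial time (see \cite[Chapter 53]{Schrijver}). More recent weighted results concern the discrete convexity of the optimum, studied by Takazawa \cite{Takazawa}, and mixed hyperarborescences with flexible roots, studied by H\"orsch and Szigeti \cite{HS}.

B\'erczi and Frank \cite{BF} solved the existence problem when the $k$ branchings have individually prescribed sizes $\mu_1,\dots,\mu_k$. They derived this result, together with Ryser's maximum term rank formula, from a theorem on covering a supermodular function by a simple bipartite graph. The branching theorem was later extended by Gao and Yang \cite{GY} and by Hoppenot, Martin and Szigeti \cite{HMS}. All these theorems are unweighted.

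It is stressed in \cite{BF} that the general covering theorem has no tractable weighted version unless ${\bf P}={\bf NP}$. The evidence given there comes from the term rank problem and from Hamiltonian paths, where it is already {\bf NP}-hard to decide whether the optimum is zero. For branchings such an argument cannot work, since the theorem of B\'erczi and Frank applies to the subgraph of the arcs of cost zero. We are not aware of a published hardness result for the weighted branching problem. Matroid intersection yields a $k$-approximation: for each $t$, take a cheapest union of $t$ branchings whose total size is the sum of the $t$ largest $\mu_j$'s.

The goal of this paper is to show that, for digraphs on $n$ nodes with $k$ polynomial in $n$, the price of prescribing the sizes is essentially a factor $\log^2n$. We prove the following.

\smallskip\noindent{\bf (A)} The linear program defined by the B\'erczi--Frank inequalities can have integrality gap $\Omega(\log^2n)$ (Theorem \ref{gap}).

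\smallskip\noindent{\bf (B)} For no fixed $\varepsilon>0$ is there a polynomial $\log^{2-\varepsilon}n$-approximation, unless every problem in {\bf NP} can be solved in deterministic quasi-polynomial time. The Exponential Time Hypothesis gives the lower bound $\Omega((\log n/\log\log n)^2)$, and ${\bf P}\ne{\bf NP}$ alone gives $\Omega(\log n)$ (Theorem \ref{hard}).

\smallskip\noindent{\bf (C)} For arbitrary non-negative costs, a solution costing $O(\log n\log(kn))$ times the optimum of the linear program can be found in polynomial time (Theorem \ref{upper}).

\smallskip
The digraphs in (A) and (B) are simple, their costs are $0$ and $1$, and $k\le n$. Moreover, their arcs of cost zero would suffice if a single $\mu_j$ were smaller by one.

The lower bounds rest on a construction, given in Section \ref{embedding}, by which a packing of branchings evaluates a monotone Boolean formula. For each $t\ge2$, the total size of the $t$ largest branchings tests whether a designated set of gates contains a true gate. One logarithm then comes from set cover, and the other from the depth of the formula. For the group Steiner tree problem, Halperin and Krauthgamer \cite{HK} obtained a second logarithm by composing a gap instance with itself and analysing a critical branching process. Section \ref{lower} borrows this idea, while the choice of a large depth under a stronger hypothesis follows Grandoni, Laekhanukit and Li \cite{GLL}. A separate reduction is needed here, because a subformula can be made true without paying for anything above it. The upper bound is proved in Section \ref{algorithm} by cutting circuits of a matroid exchange digraph into pieces.

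\subsection{Notions and notation}

Throughout, $D=(V,A)$ is a loopless digraph on $n$ nodes. It is {\bf simple} if it has no parallel arcs. A {\bf branching} is a set $B$ of arcs that forms a forest and enters each node at most once. Its {\bf size} is $|B|$, and its {\bf roots} are the $n-|B|$ nodes that it does not enter. Disjoint means arc-disjoint.

For $F\subseteq A$, the number of arcs of $F$ entering $X\subseteq V$ is $\varrho_F(X)$. For $x\in{\bf R}^A$, the $x$-sum of the arcs entering $X$ is $\varrho_x(X)$. A {\bf subpartition} is a possibly empty family $\cP$ of disjoint non-empty sets. We write $\trho_F(\cP):=\sum_{X\in\cP}\varrho_F(X)$, and define $\trho_x(\cP)$ in the same way. For a vector $y$ and a set $Z$, let $y(Z):=\sum_{e\in Z}y(e)$, and let $\chi_Z$ be the incidence vector of $Z$. Finally, $a^+:=\max\{a,0\}$, and $\log$ is to base $2$.

\section{Background results}

\subsection{Branchings with prescribed sizes}

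Let $n-1\ge\mu_1\ge\dots\ge\mu_k\ge0$ be integers, and put
\[ m_j:=n-\mu_j,\qquad \sigma_t:=m_1+\dots+m_t. \]
Call $F\subseteq A$ {\bf feasible} if it includes $k$ disjoint branchings of sizes $\mu_1,\dots,\mu_k$.

\begin{theorem}[B\'erczi and Frank \cite{BF}]\label{BF}
A set $F\subseteq A$ is feasible if and only if
\[ \trho_F(\cP)\ge\sum_{j=1}^k(|\cP|-m_j)^+\quad\text{for every subpartition $\cP$ of $V$.} \]
\end{theorem}

(In \cite{BF} the sizes are positive. A size $0$ affects neither feasibility nor the condition.) As the $m_j$'s are non-decreasing, the right-hand side equals $\max_{0\le t\le k}(t|\cP|-\sigma_t)$. Define
\[ \df_t(F):=\max\{t|\cP|-\trho_F(\cP):\ \cP\text{ a subpartition of }V\}, \]
and call a maximizer {\bf $t$-tight} for $F$. Then Theorem \ref{BF} states that
\begin{equation}\label{feas}
F\text{ is feasible if and only if }\df_t(F)\le\sigma_t\text{ for }t=1,\dots,k.
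\end{equation}

In the {\bf weighted problem}, $A$ is assumed to be feasible, a cost function $c:A\to{\bf Q}_+$ is given, and we look for a feasible set of minimum cost. This minimum is denoted by $\opt$. Let $\opt^*$ be the minimum of $cx$ subject to the inequalities of Theorem \ref{BF}, that is, subject to
\begin{equation}\label{LP}
0\le x\le1,\qquad t|\cP|-\trho_x(\cP)\le\sigma_t\quad\text{for $t=1,\dots,k$ and every subpartition $\cP$.}
\end{equation}
The integral solutions of \eqref{LP} are the incidence vectors of the feasible sets. The ratio $\opt/\opt^*$ is the {\bf integrality gap}.

\subsection{Matroids}

The following facts can be found in \cite{Schrijver}. The rank of a set $Z$ in the union of matroids with rank functions $r_1,\dots,r_k$ is
\begin{equation}\label{union}
\min\Big\{|Z-Z'|+\sum_{j=1}^k r_j(Z'):\ Z'\subseteq Z\Big\},
\end{equation}
and it can be computed in polynomial time. So can a minimum weight common base of two matroids. A vector $y\ge0$ is a convex combination of bases if $y(Z)$ is at most the rank of $Z$ for every $Z$, with equality for the ground-set.

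\begin{lemma}[Brualdi \cite{Brualdi}]\label{bij}
For any two bases $I$ and $J$ of a matroid, there is a bijection $\pi:J-I\to I-J$ such that $I-\pi(e)+e$ is a base for each $e\in J-I$.
\end{lemma}

\subsection{Gap problems and explicit constructions}

The next four results are used only in the proof of Theorem \ref{hard}.

\begin{theorem}[Petrank \cite{Petrank}]\label{3DM}
There are constants $0<\eta<1$ and $b$, and a polynomial algorithm that transforms a 3-CNF formula into three disjoint $q$-element sets $U_1,U_2,U_3$ and a family $\cT$ of triples with the following properties. Each triple meets each $U_i$, and each element lies in at least one and at most $b$ triples. If the formula is satisfiable, then $\cT$ has $q$ disjoint members. Otherwise it has at most $(1-\eta)q$ disjoint members.
\end{theorem}

For a family $\cS$ of sets with union $E\neq\emptyset$, let $\gamma(\cS)$ be the minimum number of members covering $E$.

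\begin{theorem}[Raz and Safra \cite{RS}; see also \cite{DS,Mosh}]\label{SC}
There are a constant $\alpha_0>0$ and a polynomial algorithm that transforms a 3-CNF formula with $L$ clauses into a family $\cS$ and a positive integer $\kappa$, so that $\gamma(\cS)\le\kappa$ if the formula is satisfiable and $\gamma(\cS)\ge\alpha_0\kappa\log L$ otherwise.
\end{theorem}

(The gap is usually expressed by the size of the set cover instance, which is polynomially related to $L$ in these reductions.)

\begin{theorem}[Linial, Luby, Saks and Zuckerman \cite{LLSZ}]\label{hit}
Given a finite set $\Omega$, a positive integer $N$ and $0<\varepsilon<1$, one can construct, in time polynomial in $|\Omega|N/\varepsilon$, a subset of $\Omega^N$ that meets every product $Y_1\times\dots\times Y_N\subseteq\Omega^N$ having at least $\varepsilon|\Omega|^N$ elements.
\end{theorem}

The last statement follows by taking powers of explicit expanders of constant degree (see \cite[Chapters 21 and 22]{AB}).

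\begin{theorem}\label{exp}
For $0<\lambda\le1/2$ there is an integer $\Delta=(1/\lambda)^{O(1)}$ with the following property. For every $N$ one can construct, in time polynomial in $N/\lambda$, a $\Delta$-regular multigraph on $N$ nodes (loops allowed) whose random walk matrix has norm at most $\lambda$ on the vectors of sum zero.
\end{theorem}

\section{Evaluating formulas by packing branchings}\label{embedding}

\subsection{The gate covering problem}

Consider a rooted forest whose nodes, including the leaves, are called {\bf gates}. Each non-leaf gate is labelled AND or OR. A set $Q$ of leaves determines the {\bf true} gates as follows. A leaf is true if it is in $Q$, an AND gate is true if all its children are true, and an OR gate is true if at least one of its children is true.

In the {\bf gate covering problem}, we are given such a forest and a non-empty list of {\bf groups}. Each group is a non-empty set of gates of equal depth. A set $Q$ of leaves is a {\bf cover} if every group contains a true gate. A {\bf fractional cover} is a random set $Q$ of leaves for which the expected number of true gates in each group is at least $1$. Its size is the expectation of $|Q|$.

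\subsection{The embedding}

\begin{theorem}\label{embed}
From an instance of the gate covering problem one can construct in polynomial time a simple digraph on $n$ nodes, costs in $\{0,1\}$, and positive sizes $\mu_1,\dots,\mu_k$ with $k\le n$, so that $\opt$ is the minimum size of a cover and $\opt^*$ is at most the size of any fractional cover.
\end{theorem}

\begin{proof}
Number the groups as $G_2,\dots,G_k$ in non-decreasing order of depth. If a gate $g$ belongs to the groups with indices $t_1<\dots<t_p$, insert directly above $g$ a path of $p$ new OR gates, each with one child. Let these gates, from top to bottom, take the place of $g$ in $G_{t_1},\dots,G_{t_p}$. Covers and fractional covers do not change. The groups are now disjoint, and
\begin{equation}\label{order}
\text{if a gate of $G_t$ is a proper ancestor of a gate of $G_{t'}$, then $t<t'$.}
\end{equation}
Depths play no further role. Let $\tau(g):=t$ for $g\in G_t$, and let $\tau(g):=k+1$ if $g$ is in no group.

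We first allow parallel arcs. The digraph has a node $r$ and a {\bf block} $C_g=\{a_g,z_g,b_g\}$ for each gate $g$. We regard $\{r\}$ as a further block lying above all others. Let $V_g$ be the union of the blocks of $g$ and its descendants. The arc set $A_0$ consists of the following arcs of cost zero for each gate $g$:
\begin{itemize}
\item $\tau(g)-1$ arcs from $a_{g'}$ to $a_g$, where $g'$ is the parent of $g$ (from $r$ to $a_g$ if $g$ has no parent);
\item $k+1$ arcs from $a_g$ to $z_g$, \ $\tau(g)$ arcs from $z_g$ to $b_g$, and one arc from $b_g$ to $a_g$.
\end{itemize}
For $0\le t\le k$, define
\[ \beta_g(t):=\begin{cases}0&\text{if }t<\tau(g),\\ 1&\text{if }t=\tau(g),\\ 2(t-\tau(g))&\text{if }t>\tau(g).\end{cases} \]

\begin{claim}\label{tight}
For $1\le t\le k$ we have $\df_t(A_0)=t+\sum_g\beta_g(t)$. If $t\ge2$, $g\in G_t$, and $\cP$ is $t$-tight for $A_0$, then $\cP$ has a member $X$ with $C_g\subseteq X\subseteq V_g$.
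\end{claim}

\begin{proof}
In-degrees refer to $A_0$, and the value of a subpartition $\cP$ is $t|\cP|-\trho(\cP)$. The block $C_g$ has in-degree $\tau(g)-1$. Its non-empty proper subsets have in-degree at least $\tau(g)$, with equality for $\{a_g\}$ and $\{b_g\}$, while $\varrho(\{z_g\})=k+1>t$. Hence a subpartition of $C_g$ other than $\{C_g\}$ has value at most $2(t-\tau(g))^+$. It follows that the maximum value of a subpartition of $C_g$ is $\beta_g(t)$, and that for $t=\tau(g)$ only $\{C_g\}$ attains it. Taking $\{r\}$ and a best subpartition of each $C_g$ gives $\df_t(A_0)\ge t+\sum_g\beta_g(t)$.

Now let $\cP$ be any subpartition. For $X\in\cP$, choose a block meeting $X$ such that no block above it meets $X$, and let $X'$ be the intersection of $X$ with this block. Every arc entering $X'$ also enters $X$. Therefore
\[ \sum_{X\in\cP}(t-\varrho(X))\le\sum_{X\in\cP}(t-\varrho(X'))\le t+\sum_g\beta_g(t), \]
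and the formula follows.

If $\cP$ is $t$-tight, then both inequalities hold with equality. So for $g\in G_t$ there is an $X\in\cP$ with $X'=C_g$ and $\varrho(X)=\varrho(C_g)$. Then $r\notin X$, and every arc entering $X$ has head $a_g$. Each node outside $V_g$ is reachable from $r$ by a path avoiding $a_g$, so it cannot be in $X$.
\end{proof}

We prescribe the sizes by setting
\begin{equation}\label{sizes}
\sigma_1:=\df_1(A_0)=1,\qquad \sigma_t:=\df_t(A_0)-1\quad(t=2,\dots,k).
\end{equation}
Thus $m_1=1$, $m_2=|G_2|$, and $m_t=\df_t(A_0)-\df_{t-1}(A_0)$ for $t\ge3$. As a maximum of linear functions, $\df_t(A_0)$ is convex in $t$, and hence $m_1\le\dots\le m_k$. Each $\beta_g$ increases by at most $2$ in a step while each $C_g$ has three nodes, so $m_k$ is less than the number of nodes. The sizes are therefore positive and correctly ordered.

The remaining arcs are called {\bf links}. Assign a node $s_g\notin V_g$ to each gate $g$, proceeding from the top. If $g$ has no parent, let $s_g:=r$.
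\begin{itemize}
\item If $g$ is an OR gate, then for each child $g'$ let $s_{g'}:=s_g$, and add a link $z_{g'}z_g$ of cost $0$.
\item If $g$ is an AND gate with children $g_1,\dots,g_p$, let $s_{g_1}:=s_g$ and $s_{g_i}:=z_{g_{i-1}}$ for $i\ge2$, and add a link $z_{g_p}z_g$ of cost $0$.
\item If $g$ is a leaf, add a link $s_gz_g$ of cost $1$.
\end{itemize}
Induction from the leaves shows that every link entering $V_g$ has tail $s_g$. For a set $Q$ of leaves, let $L_Q$ consist of the links of cost $0$ and the links of the leaves in $Q$.

\begin{claim}\label{eval}
If $g$ is true under $Q$, then $L_Q$ includes a directed path from $s_g$ to $z_g$. If $g$ is false, then there is a set $X_g$ with $C_g\subseteq X_g\subseteq V_g$ such that the only arcs of $A_0\cup L_Q$ entering $X_g$ are the $\tau(g)-1$ arcs of $A_0$ entering $C_g$.
\end{claim}

\begin{proof}
We use induction from the leaves. The link of a true leaf is a suitable path. For a true OR gate, extend the path of a true child by one link. For a true AND gate, concatenate the paths of the children and append $z_{g_p}z_g$.

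For a false leaf, let $X_g:=C_g$. For a false OR gate, let $X_g$ be the union of $C_g$ and the sets $X_{g'}$ of all children $g'$. For an AND gate with a false child $g_i$, let
\[ X_g:=C_g\cup X_{g_i}\cup V_{g_{i+1}}\cup\dots\cup V_{g_p}. \]
In the last two cases, the arcs of $A_0$ entering the parts added to $C_g$ have tail $a_g$, and the links with head $z_g$ have their tails in $X_g$. In the last case, a link entering $V_{g_j}$ with $j>i$ has tail $z_{g_{j-1}}\in X_g$. So $X_g$ is as required.
\end{proof}

Suppose that no gate of some group $G_t$ is true under $Q$. Take $\{r\}$, the sets $X_g$ for $g\in G_t$, and the singletons $\{a_g\},\{b_g\}$ for all $g$ with $\tau(g)<t$. By \eqref{order} these sets are disjoint. They form a $t$-tight subpartition for $A_0$, and no arc of $L_Q$ enters any of them. Hence $\df_t(A_0\cup L_Q)>\sigma_t$, and $A_0\cup L_Q$ is not feasible.

Conversely, let $Q$ be a fractional cover, and let $x$ be the expected incidence vector of $A_0\cup L_Q$. We verify \eqref{LP}. If $t=1$, or if $\cP$ is not $t$-tight for $A_0$, then the inequality follows from \eqref{sizes}. Let $t\ge2$ and let $\cP$ be $t$-tight. For a true gate $g\in G_t$, the member of $\cP$ given by Claim \ref{tight} contains $z_g$ but not $s_g$. By Claim \ref{eval}, it is entered by $L_Q$. The sets $V_g$ $(g\in G_t)$ are disjoint by \eqref{order}, so $\trho_{L_Q}(\cP)$ is at least the number of true gates in $G_t$. Taking expectations gives $\trho_x(\cP)\ge\trho_{A_0}(\cP)+1$, as required.

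In particular, $A_0\cup L_Q$ is feasible if and only if $Q$ is a cover. Since its cost is $|Q|$, the statements on $\opt$ and $\opt^*$ follow.

It remains to remove the parallel arcs. Replace each node $v$ by a complete digraph $K_v$ on $k+1$ nodes with arcs of cost zero. Replace each arc $uv$ by an arc of the same cost from $K_u$ to $K_v$, giving distinct heads to parallel arcs. This is possible as all multiplicities are at most $k+1$. Keep the numbers $m_j$, and let $\mu_j:=n-m_j$ for the new number $n>k$ of nodes. We may assume that $x=1$ on the arcs of cost zero. A set $X$ splitting some $K_v$ then has $\varrho_x(X)\ge k\ge t$, so deleting $X$ from $\cP$ does not decrease the left-hand side in \eqref{LP}. Hence the constraints on the arcs of cost $1$ are unchanged.
\renewcommand{\qedsymbol}{$\bullet\ \bullet$}
\end{proof}

\begin{remark}
By \eqref{feas} and \eqref{sizes}, the arcs of cost zero include disjoint branchings of sizes $\mu_1,\mu_2-1,\mu_3,\dots,\mu_k$. The lower bounds below therefore apply to the task of enlarging one branching by one arc while keeping the other sizes, using as few arcs as possible from a given list.
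\end{remark}

\section{Lower bounds}\label{lower}

\subsection{The integrality gap}

\begin{theorem}\label{gap}
For every integer $h\ge1$ there is an instance on a simple digraph with $n=2^{O(h)}$ nodes, costs in $\{0,1\}$ and $k\le n$, for which
\[ \opt\ge h(h+1)2^{h-1}\quad\text{and}\quad\opt^*\le2^{h+1}. \]
In particular, the integrality gap of these instances is $\Omega(\log^2n)$.
\end{theorem}

\begin{proof}
We place copies of the well-known hyperplane example for set cover (see \cite[Chapter 13]{Vazirani}) at every depth of a forest. For each pair $(u,y)\in\{0,1\}^h\times{\rm GF}(2)^h$, take a complete binary tree of depth $h$ in which every non-leaf is an AND gate. For $0\le d\le h$, $w\in\{0,1\}^d$ and $0\ne a\in{\rm GF}(2)^h$, form a group from all gates of depth $d$ in those trees $(u,y)$ for which $w$ is a prefix of $u$ and $ay=1$. This instance has size $2^{O(h)}$.

Each group has $2^d\cdot2^{h-d}\cdot2^{h-1}=2^{2h-1}$ gates. Choosing all $2^{3h}$ leaves with probability $2^{1-2h}$, and no leaf otherwise, gives a fractional cover of size $2^{h+1}$.

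Let $Q$ be a cover, and let $N_d$ be the number of trees having a true gate of depth $d$. Fix $w\in\{0,1\}^d$, and consider those of these trees $(u,y)$ for which $w$ is a prefix of $u$. Their vectors $y$ span ${\rm GF}(2)^h$, since no $a\ne0$ is orthogonal to all of them. Hence $N_d\ge h2^d$. A tree whose highest true gate has depth $d_0$ contains at least $2^{h-d_0}\ge\frac12\sum_{d=d_0}^h2^{h-d}$ leaves of $Q$. Summing over the trees, we obtain
\[ |Q|\ge\frac12\sum_{d=0}^h2^{h-d}N_d\ge h(h+1)2^{h-1}. \]
Theorem \ref{embed} completes the proof.
\end{proof}

\subsection{A formula built from 3-dimensional matching}\label{inner}

Let $U=U_1\cup U_2\cup U_3$ and $\cT$ be produced by Theorem \ref{3DM}, and let $h\ge2$ be an integer. A {\bf word} is a sequence of members of $\cT$, and juxtaposition denotes concatenation.

Define a tree $\Psi$ as follows. Every word of length at most $h$ is a gate, and the words of length $h$ are the leaves. A shorter word $w$ is an AND gate with children $(w,v)$ for $v\in U_1$. The gate $(w,v)$ is an OR gate whose children are the words $wT$ with $v\in T\in\cT$. Thus the words of length $d$ have depth $2d$.

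Next we define finite sets $\Omega_0,\dots,\Omega_h$ of {\bf tests}, and for each $\omega\in\Omega_d$ a non-empty set $G(\omega)$ of words of length $d$. Expanders serve to keep the number of tests small, as in the generator of Impagliazzo, Nisan and Wigderson \cite{INW}. Let $\lambda:=1/(2h)$, and let $\Delta$ be given by Theorem \ref{exp}. The set $\Omega_0$ has one element $\omega$, for which $G(\omega)$ consists of the empty word. For $d\ge1$, fix a graph from Theorem \ref{exp} on the node set $\Omega_{d-1}$, and let
\[ \Omega_d:=U\times\Omega_{d-1}\times\{1,\dots,\Delta\}^b. \]
For $\omega=(u,\omega',i_1,\dots,i_b)$, let $\omega_j$ be the $i_j$-th neighbour of $\omega'$. Let $T^1,T^2,\dots$ be the at most $b$ triples containing $u$, in a fixed order, and put
\[ G(\omega):=\bigcup_j\ \{T^jw:\ w\in G(\omega_j)\}. \]

For $W\subseteq\cT^d$, let $p(W)$ be the probability that $G(\omega)$ meets $W$ when $\omega$ is uniform in $\Omega_d$. This function is subadditive. A given triple contains $u$ with probability $1/q$, and each $\omega_j$ is uniform and independent of $u$. Hence, for a word $w$ of length $i\le h-d$,
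\begin{equation}\label{prefix}
p(wW)=q^{-i}p(W).
\end{equation}

\begin{lemma}\label{yes}
If $\cT$ has $q$ disjoint members, then there is a set of $q^h$ leaves of $\Psi$ under which $G(\omega)$ contains a true word for every test $\omega$.
\end{lemma}

\begin{proof}
Let $\cM\subseteq\cT$ be a partition of $U$, and choose the leaves in $\cM^h$. Every word in $\cM^d$ is then true. Since every $u$ lies in a member of $\cM$, induction on $d$ shows that $G(\omega)$ meets $\cM^d$ for each $\omega\in\Omega_d$.
\end{proof}

\begin{lemma}\label{no}
Suppose that $\cT$ has at most $(1-\eta)q$ disjoint members, and let $C:=6b/\eta$. Let $Q$ be a set of leaves of $\Psi$, and let $W_d$ be the set of true words of length $d$. Then
\[ \sum_{d=0}^hp(W_d)\le C\,(1+\ln(h+1))\,\frac{|Q|}{q^h}. \]
\end{lemma}

\begin{proof}
The only {\bf selection} of height $0$ consists of the empty word. A selection of height $d\ge1$ is a set of the form $\bigcup_{v\in U_1}T_vY_v$, where $v\in T_v\in\cT$ and each $Y_v$ is a selection of height $d-1$. It has $q^d$ elements.

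\begin{claim}\label{decay}
A selection $Y$ of height $d\le h$ satisfies $p(Y)\le C/(C+d)$.
\end{claim}

\begin{proof}
The case $d=0$ is clear. Let $Y=\bigcup_vT_vY_v$ and $\pi:=C/(C+d-1)$. By induction $p(Y_v)\le\pi$, and we also have $\pi\ge1/h=2\lambda$.

Let $\nu(u)$ be the number of triples $T_v$ containing $u$. The average of $\nu$ over $U$ is $1$. The triples $T_v$ that meet no other chosen triple are disjoint, so at least $\eta q$ chosen triples contain an element $u$ with $\nu(u)\ge2$. There are thus at least $\eta q/b$ such elements, which is a fraction $2/C$ of $U$.

Condition on the first coordinate $u$ of $\omega$. The event that $G(\omega)$ meets $Y$ is the union of $\nu(u)$ events of the form ``$G(\omega_j)$ meets $Y_v$'', with distinct indices $j$. Each has probability at most $\pi$.

Suppose that $\nu(u)\ge2$, and consider two of these events, with probabilities $p'$ and $p''$. They say that two independent random neighbours of $\omega'$ lie in certain sets $X',X''\subseteq\Omega_{d-1}$ of densities $p'$ and $p''$. If $M$ is the random walk matrix, then both events occur with probability
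\[ \frac{\langle M\chi_{X'},M\chi_{X''}\rangle}{|\Omega_{d-1}|}\ge p'p''-\lambda^2. \]
The inequality is obtained by splitting each incidence vector into a constant vector and a vector of sum zero. The union of the two events therefore has probability at most
\[ p'+p''-p'p''+\lambda^2\le2\pi-\pi^2+\lambda^2\le2\pi-\pi^2/2. \]
So the conditional probability is at most $\nu(u)\pi$ for every $u$, and at most $\nu(u)\pi-\pi^2/2$ if $\nu(u)\ge2$. Averaging over $u$ gives
\[ p(Y)\le\pi-\frac{\pi^2}{C}=\frac{C(C+d-2)}{(C+d-1)^2}\le\frac{C}{C+d}.\qedhere \]
\end{proof}

For each true word $w$ of length less than $h$ and each $v\in U_1$, mark one true word $wT$ with $v\in T$. Let $w$ be an unmarked true word of length $i$, and let $0\le j\le h-i$. The words reached from $w$ by $j$ successive marked extensions form a set $wY$, where $Y$ is a selection of height $j$. Every true word lies in exactly one of these sets.

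The set with $j=h-i$ contributes $q^{h-i}$ to $|Q|$. By \eqref{prefix} and Claim \ref{decay}, the total $p$-value of the sets arising from $w$ is at most
\[ q^{-i}\sum_{j=0}^h\frac{C}{C+j}\le q^{-i}\,C\,(1+\ln(h+1)). \]
Summing over the unmarked true words and using subadditivity, we obtain the lemma.
\renewcommand{\qedsymbol}{$\bullet\ \bullet$}
\end{proof}

\subsection{Hardness of approximation}

The Exponential Time Hypothesis (ETH) asserts that, for some $\delta>0$, satisfiability of 3-CNF formulas in $N$ variables cannot be decided in time $O(2^{\delta N})$.

\begin{theorem}\label{hard}
There is a constant $\alpha>0$ for which the following holds, even for simple digraphs with costs in $\{0,1\}$ and $k\le n$. No polynomial algorithm approximates the weighted problem, for all large $n$, within a factor

\smallskip\noindent{\bf (A)} $\alpha\log n$, unless ${\bf P}={\bf NP}$;

\smallskip\noindent{\bf (B)} $\log^{2-\varepsilon}n$ for a fixed $0<\varepsilon<1$, unless ${\bf NP}\subseteq{\bf DTIME}(2^{(\log N)^{O(1)}})$;

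\smallskip\noindent{\bf (C)} $\alpha(\log n/\log\log n)^2$, unless ETH fails.
\end{theorem}

\begin{proof}
When every tree is a single leaf, gate covering is set cover. Hence (A) follows from Theorems \ref{SC} and \ref{embed}.

Let $\varphi$ be a 3-CNF formula with $\ell$ clauses, and let $2\le h\le\ell$. Apply Theorem \ref{3DM} to $\varphi$, and construct $\Psi$ and the tests of Section \ref{inner}. Also pad $\varphi$ to $\ell^h$ clauses by adding clauses on disjoint sets of new variables, and apply Theorem \ref{SC}. This yields an integer $\kappa$ and a family $\cS$ with union $E$.

The forest consists of one copy $\Psi_S$ of $\Psi$ for each $S\in\cS$. For $0\le d\le h$, use Theorem \ref{hit} to construct a set $H_d\subseteq\Omega_d^{\cS}$ meeting every product set of density at least $1/(2|E|)$. For each $d$, each $e\in E$ and each $(\omega_S)_{S\in\cS}\in H_d$, form the group
\[ \bigcup_{S\ni e}\ \big(\text{the copy of $G(\omega_S)$ in $\Psi_S$}\big). \]
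Its gates all have depth $2d$. Since $|\Omega_d|=(3q\Delta^b)^d$ and $\Delta=h^{O(1)}$, the whole construction takes time $\ell^{O(h)}$.

If $\varphi$ is satisfiable, choose at most $\kappa$ members of $\cS$ covering $E$, and apply Lemma \ref{yes} in their trees. We obtain a cover of size at most $\kappa q^h$.

\begin{claim}\label{sound}
If $\varphi$ is not satisfiable, then every cover $Q$ satisfies
\[ |Q|\ge\frac{(h+1)\,\gamma(\cS)}{2C(1+\ln(h+1))}\,q^h. \]
\end{claim}

\begin{proof}
Let $p_{S,d}$ be the $p$-value of the set of true words of length $d$ in $\Psi_S$. Fix $d$ and $e\in E$. Consider the tuples $(\omega_S)\in\Omega_d^{\cS}$ such that, for every $S\ni e$, no word of $G(\omega_S)$ is true in $\Psi_S$. They form a product set of density $\prod_{S\ni e}(1-p_{S,d})$. As $Q$ is a cover, this set misses $H_d$, so its density is less than $1/(2|E|)$.

Choose each $S\in\cS$ independently with probability $p_{S,d}$, and then add one set for each element left uncovered. Taking expectations gives $\gamma(\cS)\le\sum_Sp_{S,d}+1/2$, and hence $\sum_Sp_{S,d}\ge\gamma(\cS)/2$. Summing over $d$ and applying Lemma \ref{no} to each tree, we get
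\[ \frac{(h+1)\gamma(\cS)}2\le\sum_{S\in\cS}\sum_{d=0}^hp_{S,d}\le C(1+\ln(h+1))\frac{|Q|}{q^h}.\qedhere \]
\end{proof}

In the unsatisfiable case, $\gamma(\cS)\ge\alpha_0\kappa h\log\ell$. By Theorem \ref{embed} we therefore obtain, in time $\ell^{O(h)}$, an instance of the weighted problem with $\log n=O(h\log\ell)$ and the following property. If $\varphi$ is satisfiable, then $\opt\le\kappa q^h$. Otherwise $\opt\ge\Gamma\kappa q^h$, where
\[ \Gamma=\Omega\Big(\frac{h^2\log\ell}{\log h}\Big). \]
All implied constants are absolute, and any approximation ratio below $\Gamma$ decides whether $\varphi$ is satisfiable.

For (B), let $a:=\lceil1/\varepsilon\rceil$ and $h:=\lceil\log^a\ell\rceil$. The running time is quasi-polynomial in $\ell$, and $\Gamma=\Omega(\log^{2a+1}\ell/\log\log\ell)$. Since $(a+1)(2-\varepsilon)\le2a+1-\varepsilon$, we have $\log^{2-\varepsilon}n=O(\log^{2a+1-\varepsilon}\ell)$. This is less than $\Gamma$ for large $\ell$.

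For (C), let $h:=\lceil\ell^{1/4}\rceil$. Then $\Gamma=\Omega(h^2)$ and $\log n/\log\log n=O(h)$, so the ratio in (C) is below $\Gamma$ if $\alpha$ is small enough. A formula in $N$ variables has $\ell=O(N^3)$ distinct clauses, so the running time $\ell^{O(h)}$ is $2^{o(N)}$.
\renewcommand{\qedsymbol}{$\bullet\ \bullet$}
\end{proof}

\section{An upper bound}\label{algorithm}

We now show that the exponent $2$ cannot be raised when $k$ is polynomial in $n$.

\begin{theorem}\label{upper}
Suppose that $A$ is feasible and $c\ge0$. A feasible set $F$ with
\[ c(F)\le(1+\lceil\log n\rceil)\,(1+\ln(k^2n))\,\opt^* \]
can be found in polynomial time.
\end{theorem}

The algorithm enlarges a set $F$ until the potential
\[ \Phi(F):=\sum_{t=1}^k(\df_t(F)-\sigma_t)^+ \]
becomes zero. It may happen that no single arc decreases $\Phi$, so the main task is to find a suitable set of arcs to add. In the next two subsections, $F\subseteq A$ is fixed.

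\subsection{A common base optimal for every $t$}

We use a version with coloured roots of Edmonds' description of arborescence packings by two matroids (compare \cite{DNS}). Add a new node $s$ to $D$. For $j=1,\dots,k$, add a set $R_j$ of $n$ new arcs, one from $s$ to each node of $V$. Let $R_{\le t}:=R_1\cup\dots\cup R_t$.

Define two matroids on $A\cup R_{\le k}$. The matroid $M_1$ is the union of the $k$ graphic matroids of the graphs $(V+s,A\cup R_j)$, where the elements outside $A\cup R_j$ are loops of the $j$-th matroid. The bases of the partition matroid $M_2$ are the sets entering each node of $V$ exactly $k$ times. Both matroids have rank $kn$.

A branching $B$ extends to a spanning arborescence of $V+s$ if we add the arcs of $R_j$ entering its roots. We call this the {\bf $j$-extension} of $B$. If $B_1,\dots,B_k$ are disjoint branchings, then the union of the $j$-extensions of the $B_j$'s is a common base of $M_1$ and $M_2$.

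For a subpartition $\cP$ with union $U$ and for $1\le t\le k$, let $Z=Z(\cP,t)$ consist of the arcs of $A$ induced by a member of $\cP$, together with the arcs of $R_{t+1}\cup\dots\cup R_k$ having head in $U$. The rank of $Z$ is at most $|U|-|\cP|$ in each of the first $t$ graphic matroids, and at most $|U|$ in the others. So its $M_1$-rank is at most $k|U|-t|\cP|$.

An element with head in $U$ belongs to $Z$, or belongs to $R_{\le t}$, or is an arc of $A$ entering a member of $\cP$. Hence every common base $I\subseteq F\cup R_{\le k}$ satisfies
\begin{equation}\label{count}
k|U|\ \le\ |I\cap Z|+\trho_F(\cP)+|I\cap R_{\le t}|\ \le\ k|U|-t|\cP|+\trho_F(\cP)+|I\cap R_{\le t}|.
\end{equation}

\begin{lemma}\label{sat}
One can find in polynomial time a common base $I\subseteq F\cup R_{\le k}$ with $|I\cap R_{\le t}|=\df_t(F)$ for every $t=1,\dots,k$.
\end{lemma}

\begin{proof}
The function $t\mapsto\df_t(F)$ is convex and increases by at most $n$ in each step. Also $\df_0(F)=0$, and $\cP=\{V\}$ shows that $\df_1(F)\ge1$. So we may apply \eqref{feas} with the numbers $\df_j(F)-\df_{j-1}(F)$ in place of $m_j$. The extensions of the resulting branchings form a common base with the required property.

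By \eqref{count}, every common base $I\subseteq F\cup R_{\le k}$ has $|I\cap R_{\le t}|\ge\df_t(F)$ for all $t$. Therefore any such base minimizing $\sum_t|I\cap R_{\le t}|$ will do, and one is found by weighted matroid intersection.
\end{proof}

In particular, $\Phi$ can be evaluated in polynomial time.

\subsection{The exchange digraph}

Fix a base $I$ as in Lemma \ref{sat}. We define a digraph $H$ on $V$, in which loops and parallel arcs are allowed. For each pair $(f,e)$ such that $f\in I$, $e\notin I$ and $I-f+e$ is a base of $M_1$, the digraph $H$ has an arc from $\hd(f)$ to $\hd(e)$. The cost of this arc is $c(e)$ if $e\in A$, and $0$ otherwise. Its {\bf $t$-gain} is
\[ g_t(f,e):=\chi_{R_{\le t}}(f)-\chi_{R_{\le t}}(e)\le1. \]
For a directed walk $K$ in $H$, let $c(K)$ and $g_t(K)$ be the corresponding sums over its arcs. Let $A(K)$ be the set of those $e\in A$ for which some pair $(f,e)$ is on $K$. Clearly $c(A(K))\le c(K)$.

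\begin{lemma}\label{walk}
If $g_t(K)\ge2$, or if $K$ is closed and $g_t(K)\ge1$, then $\df_t(F\cup A(K))<\df_t(F)$.
\end{lemma}

\begin{proof}
Suppose that $\df_t(F\cup A(K))=\df_t(F)$. Let $\cP$ be $t$-tight for $F\cup A(K)$, let $U$ be its union, and let $Z=Z(\cP,t)$. Then $\cP$ is $t$-tight for $F$, and no arc of $A(K)-F$ enters a member of $\cP$. Equality holds throughout \eqref{count}, which shows that

\smallskip
(i) $I\cap Z$ is a maximum $M_1$-independent subset of $Z$;

(ii) every arc of $F$ entering a member of $\cP$ is in $I$;

(iii) every element of $I\cap R_{\le t}$ has its head in $U$.

\smallskip\noindent
Let $(f,e)$ be an arc of $K$. We claim that
\[ \chi_U(\hd(f))-\chi_{R_{\le t}}(f)\ \ge\ \chi_Z(f)\ \ge\ \chi_Z(e)\ \ge\ \chi_U(\hd(e))-\chi_{R_{\le t}}(e). \]
The first inequality follows from (iii), as $Z$ is disjoint from $R_{\le t}$ and all its elements have their heads in $U$. The second follows from (i), since $I-f+e$ is independent. For the third, note that $e$ is not an arc of $A$ entering a member of $\cP$. This was observed above for $e\notin F$, and for $e\in F$ it follows from (ii) because $e\notin I$. Hence $\hd(e)\in U$ implies $e\in Z\cup R_{\le t}$.

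Thus $g_t(f,e)\le\chi_U(\hd(f))-\chi_U(\hd(e))$. Summing along $K$ gives $g_t(K)\le1$, and $g_t(K)\le0$ if $K$ is closed. This contradicts the hypothesis.
\end{proof}

\begin{lemma}\label{circ}
There is a non-negative circulation in $H$ of cost at most $\opt^*$ whose total $t$-gain is $\df_t(F)-\sigma_t$ for every $t=1,\dots,k$.
\end{lemma}

\begin{proof}
Let $x$ be a rational optimal solution of \eqref{LP}, and choose a positive integer $N$ for which $Nx$ is integral. Replace each arc $e$ of $D$ by $Nx(e)$ copies. By Theorem \ref{BF}, the resulting digraph includes $Nk$ disjoint branchings, $N$ of them of size $\mu_j$ for each $j$. Regard them as branchings of $D$. Let $y_j$ be the average incidence vector of the $j$-extensions of the $N$ branchings belonging to $j$, and let $y:=\sum_jy_j$.

We have $y\le x$ on $A$, and $y\le1$ everywhere. Furthermore $y(R_{\le t})=\sigma_t$, and the $y$-sum of the elements with any given head in $V$ is $k$. If $r_j$ is the rank function of the $j$-th graphic matroid, then $y(Z)\le|Z-Z'|+\sum_jr_j(Z')$ whenever $Z'\subseteq Z$. By \eqref{union}, $y$ is a convex combination of bases of $M_1$.

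Apply Lemma \ref{bij} to $I$ and each of these bases, and take the same convex combination of the bijections. We obtain weights $\xi\ge0$ on the arcs of $H$ for which
\[ y-\chi_I=\sum_{(f,e)}\xi(f,e)\,(\chi_{\{e\}}-\chi_{\{f\}}). \]
Summing this identity over the elements with a given head shows that $\xi$ is a circulation. Summing it over $R_{\le t}$ shows that the total $t$-gain is $|I\cap R_{\le t}|-y(R_{\le t})=\df_t(F)-\sigma_t$. Finally, $\sum_f\xi(f,e)=y(e)\le x(e)$ for $e\in A-I$, so the cost of $\xi$ is at most $cx$.
\end{proof}

\subsection{The algorithm}

\begin{lemma}\label{step}
If $\Phi(F)>0$, then one can find in polynomial time a set $F'\subseteq A$ with $\Phi(F\cup F')<\Phi(F)$ and
\[ \frac{c(F')}{\Phi(F)-\Phi(F\cup F')}\le(1+\lceil\log n\rceil)\,\frac{\opt^*}{\Phi(F)}. \]
\end{lemma}

\begin{proof}
Let $J:=\{t:\df_t(F)>\sigma_t\}$ and $g:=\sum_{t\in J}g_t$. The circulation of Lemma \ref{circ} has total $g$-value $\Phi(F)$. Decomposing it into directed circuits shows that $H$ has a circuit $K_0$, possibly a loop, with
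\begin{equation}\label{ratio}
g(K_0)>0\quad\text{and}\quad c(K_0)/g(K_0)\le\opt^*/\Phi(F).
\end{equation}
For $\theta\ge0$, the weighting $c-\theta g$ has a negative circuit precisely if some circuit $K$ has $g(K)>0$ and $c(K)/g(K)<\theta$. Hence a circuit of minimum ratio, which satisfies \eqref{ratio}, can be found by binary search.

View $K_0$ as a closed walk. It has at most $n$ arcs. Cut it into two subwalks whose lengths differ by at most one, and continue recursively down to single arcs. The {\bf pieces} are the walks of this recursion that have at least two arcs, together with one extra copy of $K_0$. Each arc of $K_0$ is in at most $1+\lceil\log n\rceil$ pieces. So the total cost of the pieces is at most $(1+\lceil\log n\rceil)c(K_0)$.

\begin{claim}\label{pieces}
For each $t$, at least $g_t(K_0)$ pieces $K$ satisfy $\df_t(F\cup A(K))<\df_t(F)$.
\end{claim}

\begin{proof}
For a walk $K$ of the recursion, let $\nu(K)$ count the walks at or below $K$ whose $t$-gain is at least $2$. We show by induction that $g_t(K)\le1+\nu(K)$. This is clear if $g_t(K)\le1$. Otherwise $K$ has two halves $K'$ and $K''$, and
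\[ g_t(K)\le2+\nu(K')+\nu(K'')=1+\nu(K). \]
We may assume that $g_t(K_0)\ge1$. Then Lemma \ref{walk} applies to the $\nu(K_0)$ counted walks, and also to the extra copy of $K_0$.
\end{proof}

Adding arcs increases no $\df_t$. By Claim \ref{pieces}, the sum of $\Phi(F)-\Phi(F\cup A(K))$ over the pieces $K$ is therefore at least $\sum_{t\in J}g_t(K_0)=g(K_0)$. Among the pieces that decrease $\Phi$, let $K$ be one with the smallest cost per unit of decrease. This cost per unit is at most $(1+\lceil\log n\rceil)c(K_0)/g(K_0)$. By \eqref{ratio}, $F':=A(K)$ is as required.
\renewcommand{\qedsymbol}{$\bullet\ \bullet$}
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Start with $F=\emptyset$, and add sets given by Lemma \ref{step} until $\Phi(F)=0$. The final set is feasible by \eqref{feas}. As $\Phi$ is integer-valued and $\Phi(\emptyset)\le k^2n$, there are at most $k^2n$ steps.

The cost is estimated as usual for greedy covering \cite{Wolsey}. If $\Phi_0>\Phi_1>\dots>\Phi_p=0$ are the successive values of the potential, then
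\[ \sum_{i=0}^{p-1}\frac{\Phi_i-\Phi_{i+1}}{\Phi_i}\le\sum_{j=1}^{\Phi_0}\frac1j\le1+\ln(k^2n). \]
Together with Lemma \ref{step}, this gives the stated bound.
\end{proof}

Theorems \ref{gap} and \ref{upper} determine the integrality gap up to a constant factor.

\begin{corollary}
Among the instances with at most $n$ nodes, at most $n$ branchings and non-negative costs, the worst integrality gap of \eqref{LP} is $\Theta(\log^2n)$.
\end{corollary}

\begin{remark}
For $k\le n$ and under ETH, Theorems \ref{hard} and \ref{upper} determine the best polynomial approximation ratio up to a factor $O((\log\log n)^2)$. We do not know whether this factor can be removed. In our lower bounds $k$ grows with $n$, as it must in view of the $k$-approximation mentioned in the introduction. They do not settle whether the exact optimum can be computed in polynomial time for fixed $k$.
\end{remark}

\end{document}
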